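\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\half}{\tfrac12}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Online Boosting without Weights or Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online boosting algorithms steer their weak learners with real-valued importance weights or by sampling examples at random. We ask whether a booster can do without both, and simply decide, deterministically, which weak learners are passed each example. If the learners are arranged in the usual sequence, with each decision based on the learners earlier in the sequence, the answer is no: no number of learners with edge $\gamma$ gives an error rate below $\half-\gamma$. If each decision may use the predictions of all the other learners, the answer is yes, and the optimal number of learners for error rate $\epsilon$ is $\Theta(\frac{1}{\gamma^2}\ln\frac1\epsilon+\frac1\epsilon)$. Our algorithm keeps no state, takes linear time per round, and has optimal sample complexity. More generally, if the nonzero weights may differ by a factor of $K$, the optimal number of learners is $\Theta(\frac{1}{\gamma^2}\ln\frac1\epsilon+\frac1{K\epsilon})$.
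\end{abstract}

\section{Introduction}

We study how much control over its weak learners an online booster needs. A booster runs $N$ online learners, each of which beats random guessing by an edge $\gamma$, and makes them emphasize different examples so that together they reach a small error rate $\epsilon$.

There are two standard ways to create this emphasis. One is to attach a real-valued importance weight to each example, as \citet{ChenLiLu12} do. This needs weak learners that accept weights. The other is to pass each example with a suitable probability, an idea that goes back to boosting by filtering \citep{Schapire90,Freund95}. \citet{BKL15} showed that their Online BBM algorithm works in either way with $O(\frac1{\gamma^2}\ln\frac1\epsilon)$ weak learners, and that this number is optimal. Later boosters use real-valued costs \citep{JungGoTe17,Foster18} or random relabeling \citep{Brukhim20}. The recent algorithm of \citet{NoarovRo26} is deterministic and needs only one learner, but it feeds real-valued residuals to a stronger kind of oracle.

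It is natural to ask whether one can give up both weights and coins. The booster would then be a deterministic filter: for each learner, it either passes the example or skips it. As far as we know, this question has not been considered. The answer turns out to depend on another feature of Online BBM, one inherited from the batch setting. Online BBM is \emph{sequential}: the weight for learner $i$ is computed from the predictions of learners $1,\dots,i-1$. In batch boosting the later hypotheses do not exist yet. Online, all $N$ predictions are available at once, so the weight for each learner could depend on all the others. We prove the following.
\begin{enumerate}
\itemsep1pt
\item A sequential deterministic filter cannot boost at all. Its worst-case error rate is at least $\half-\gamma$, regardless of its memory, its running time and the number of learners.
\item Without the sequential restriction, a deterministic filter can boost. Our algorithm, HatBoost, uses $O(\frac1{\gamma^2}\ln\frac1\epsilon+\frac1\epsilon)$ learners. For $\epsilon\ge\gamma^2$ this matches Online BBM up to a constant factor.
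\item This number of learners is optimal. If the booster may use weights in $\{0\}\cup[1/K,1]$, the term $\frac1\epsilon$ becomes $\frac1{K\epsilon}$, again with matching upper and lower bounds.
\end{enumerate}
Table~\ref{tab:results} compares these results with Online BBM.

\begin{table}[t]
\caption{Number of weak learners $N$ and of examples $T$ for error rate $\epsilon$, when the weak learners have edge $\gamma$ and excess loss $S$. The first two rows are due to \citet{BKL15}.}
\label{tab:results}
\begin{center}
{\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Weights? & Coins? & $N$ & $T$\\ \hline
Online BBM, weighted & yes & no & $O(\frac1{\gamma^2}\ln\frac1\epsilon)$ & $\tilde O(\frac{S}{\epsilon\gamma})$\\ \hline
Online BBM, sampled & no & yes & $O(\frac1{\gamma^2}\ln\frac1\epsilon)$ & $\tilde O(\frac{S}{\epsilon\gamma}+\frac1{\epsilon\gamma^2})$\\ \hline
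HatBoost (Section~\ref{sec:alg}) & no & no & $O(\frac1{\gamma^2}\ln\frac1\epsilon+\frac1\epsilon)$ & $O(\frac{S}{\epsilon\gamma})$\\ \hline
Any booster (Section~\ref{sec:lower}) & no & no & $\Omega(\frac1{\gamma^2}\ln\frac1\epsilon+\frac1\epsilon)$ & \\ \hline
Any sequential booster (Section~\ref{sec:lower}) & no & no & \multicolumn{2}{c|}{impossible for $\epsilon<\half-\gamma$}\\ \hline
\end{tabular}}
\end{center}
\end{table}

Our techniques come from hat guessing games, in which each player must act on the basis of everyone's hat but their own. Here a learner's hat records whether its current prediction is right. That cycles in the sight graph are essential in such games was shown by \citet{Butler08}. The closest earlier work is that of \citet{Aggarwal11} and \citet{BenZwi15}, who used hat puzzles to derandomize auctions. The rounding scheme of Section~\ref{sec:round} is a variant of their idea, and is related to the modular matchings of \citet{Duffus94}. The weights that we round are capped exponentials, as in smooth boosting \citep{DomingoWa00,Servedio03}.

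Rounding alone loses a factor of $1/\gamma$ in the $\frac1\epsilon$ term. To remove it we set aside half of the learners as \emph{dice}. A checksum of their mistakes, of the kind introduced by \citet{VT65}, serves as the random seed for the other half. An adversary may choose this seed, but the dice are trained in such a way that choosing bad seeds too often would violate their own weak learning guarantee.

\section{Setup and Assumptions}\label{sec:setup}

We work in the model of \citet{BKL15}. In round $t=1,\dots,T$ an adversary picks an example $(x_t,y_t)$ with $y_t\in\{-1,1\}$. A learner sees $x_t$ and predicts $h_t\in\{-1,1\}$, and is then given the example with a weight $w_t\in[0,1]$. Weight $1$ means that the example is passed as it is, and weight $0$ means that it is skipped.

Fix $\gamma\in(0,\half)$, and write $q=\half-\gamma$ and $p=\half+\gamma$. Let $e_t=\1\{h_t\ne y_t\}$. The learner is a \emph{weak learner} with edge $\gamma$ and excess loss $S$ if, for every $T$, with probability at least $1-\delta$,
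\begin{equation}\label{eq:wl}
\sum_{t=1}^T w_t(e_t-q)\le S .
\end{equation}
This must hold whenever each $(x_t,y_t,w_t)$ is chosen with knowledge of the learner's earlier predictions, but not of $h_t$. As usual, the examples are restricted to some family, for instance those labeled by a target function $c$. We call $\sum_t w_t(q-e_t)$ the learner's \emph{credit}, so \eqref{eq:wl} says that the credit is at least $-S$.

A booster has black-box access to weak learners $\WL^1,\dots,\WL^N$ with independent internal randomness. Let $h_t=(h_t^1,\dots,h_t^N)$ now denote the vector of their predictions, and let $e_t^i$ and $w_t^i$ be their errors and weights. In each round a \emph{deterministic booster} acts according to a \emph{rule}, which may depend in any way on $x_t$ and the past. A rule consists of a prediction $\hat y(h)\in\{-1,1\}$ and weights $w^i(h,y)$, where $w^i$ does not depend on $h^i$. We say that a rule, or a booster that uses only such rules,
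\begin{itemize}
\itemsep1pt
\item is \emph{sequential} if each $w^i$ depends only on $y$ and $h^1,\dots,h^{i-1}$;
\item has \emph{range} $K$, for an integer $K\ge1$, if all weights lie in $\{0\}\cup[1/K,1]$.
\end{itemize}
Thus the deterministic boosters of range $1$ are those that use neither weights nor coins.

A booster has \emph{error rate} $\epsilon$ and \emph{excess loss} $S'$ if, for all such weak learners and all $T$, it makes at most $\epsilon T+S'$ mistakes with probability at least $1-N\delta$. Its \emph{sample complexity} is then $S'/\epsilon$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\gamma\le\frac14$, $\epsilon\le\frac18$ and $S\ge1$. The smallest number of weak learners with which a deterministic booster of range $K$ can achieve error rate $\epsilon$ is
\[
\Theta\Big(\frac1{\gamma^2}\ln\frac1\epsilon+\frac1{K\epsilon}\Big),
\]
and the upper bound is attained with excess loss $16S/\gamma$. In contrast, every sequential deterministic booster of range $K$ has error rate at least $q/(q+pK)$, whatever the number of weak learners. For $K=1$ this is $\half-\gamma$.
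\end{theorem}

The theorem follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The resulting sample complexity matches the $\Omega(\frac S{\epsilon\gamma})$ lower bound that \citet[Theorem~3]{BKL15} proved for arbitrary boosters when $S\ge\frac1\gamma\ln\frac1\delta$.

\subsection{Discussion of the Model}

Cyclic dependence among the learners is compatible with \eqref{eq:wl}. From the point of view of $\WL^i$, the adversary, the booster and the other learners form a single environment, which chooses $(x_t,y_t,w_t^i)$ without seeing $h_t^i$. Dependence of $w_t^i$ on $h_t^i$ itself would void the guarantee. For example, a learner that errs independently with a small probability violates \eqref{eq:wl} if it is passed only its mistakes.

For $K=1$ we need \eqref{eq:wl} only with weights in $\{0,1\}$. This is the unweighted weak learning condition on the subsequence of passed examples, with the convention that the adversary also sees the predictions made in skipped rounds. The convention costs nothing for learners such as Hedge, which draw each prediction afresh from a distribution determined by $x_t$ and the examples passed so far, because the adversary can simulate those predictions.

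Our definition asks the booster to work with any $N$ weak learners, as Online BBM does. Proposition~\ref{prop:robust} shows that, when $S$ is large enough, the lower bounds also hold for copies of one weak learner, and even for boosters that let $w_t^i$ depend on $h_t^i$.

\section{An Optimal Algorithm}\label{sec:alg}

We design a single rule, used in every round, under which a mistake of the booster costs the weak learners a lot of credit while no round earns them much. The weights will be multiples of $1/K$, so we describe $K$ times each weight and call it the \emph{integer weight}. Little is lost by reading this section with $K=1$. We have not optimized the constants.

\subsection{Rounding without Randomness}\label{sec:round}

Consider a group of learners numbered $1,\dots,n$, and let $E$ be the set of those that are wrong in the current round. The \emph{ticket} of learner $i$ is
\[
J_i(E)=\big|\{(j,j'):\ j<j',\ \ j\notin E\setminus\{i\},\ \ j'\in E\cup\{i\}\}\big| .
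\]
It counts the pairs in which a right learner precedes a wrong one, with $i$ regarded as both right and wrong. In particular, it does not depend on whether $i\in E$.

\begin{lemma}\label{lem:tickets}
For every $E$ there is an integer $L$ such that the wrong learners hold the tickets $L,\dots,L+|E|-1$, and the right learners, in increasing order, hold the tickets $L,\dots,L+n-|E|-1$.
\end{lemma}
\begin{proof}
Let $L$ be the number of pairs $j<j'$ with $j\notin E$ and $j'\in E$. If $i\in E$, then $J_i(E)=L+|\{j'\in E:j'>i\}|$. If $i\notin E$, then $J_i(E)=L+|\{j\notin E:j<i\}|$.
\end{proof}

Given a real \emph{rate} $d\in[0,Kn]$, a ticket $J$ and a \emph{seed} $u\in\{0,\dots,n-1\}$, define
\[
R(d,J,u)=\Big\lfloor\frac{d(J+1)+u}{n}\Big\rfloor-\Big\lfloor\frac{dJ+u}{n}\Big\rfloor\ \in\ \{0,\dots,K\}.
\]
This is a rounding of $d/n$ to an integer. To average over the seed we use Hermite's identity,
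\begin{equation}\label{eq:hermite}
\sum_{u=0}^{n-1}\lfloor a+u/n\rfloor=\lfloor na\rfloor\qquad(a\in\R).
\end{equation}

\begin{lemma}\label{lem:round}
Fix $d$ and a set of $s$ consecutive tickets. The sum of $R(d,J,u)$ over these tickets differs from $ds/n$ by less than $1$, and it changes value at most twice as $u$ runs from $0$ to $n-1$. If $d$ is an integer, its average over $u$ is exactly $ds/n$.
\end{lemma}
\begin{proof}
If $J_0$ is the first ticket, the sum telescopes to $\lfloor (d(J_0+s)+u)/n\rfloor-\lfloor (dJ_0+u)/n\rfloor$. This gives the first claim. Each of the two floors jumps at most once, which gives the second. The third follows from \eqref{eq:hermite}.
\end{proof}

So when all learners use the same rate, the wrong ones and the right ones each receive their proportional share of weight up to an additive error of $1$, although no learner's weight depends on its own prediction.

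\subsection{Voters and Dice}

HatBoost uses $N=2n$ weak learners: $n$ \emph{voters} and $n$ \emph{dice}, each group numbered $1,\dots,n$. For a target error rate $\epsilon\in(0,1)$, choose
\begin{equation}\label{eq:params}
\beta=\frac\gamma{27},\qquad
n\ge\max\Big\{\frac5{\beta^2}\ln\Big(1+\frac{144}\epsilon\Big),\ \frac{144}{K\epsilon}\Big\},\qquad
\tau=\frac{\epsilon Kn}{144}.
\end{equation}
Then $\beta\le\frac1{54}$, $\beta n\ge4$ and $1\le\tau\le Kn/144$. The rates are derived from the non-decreasing function
\[
g(x)=\min\Big\{Kn,\ \max\big\{0,\ (Kn+\tau)(1+\beta)^{x+1-n/2}-\tau\big\}\Big\},
\]
which satisfies
\begin{align}
&g(x)=Kn\quad\text{for } x\ge n/2-1,\label{eq:g1}\\
&g(x+1)+\tau\le(1+\beta)\,(g(x)+\tau)\quad\text{for all }x,\label{eq:g2}\\
&g(x)=0\quad\text{for } x<(1-\beta)n/2.\label{eq:g3}
\end{align}
The first two properties hold because $g+\tau$ is an exponential clipped to $[\tau,Kn+\tau]$. For the third, let $\Lambda=\ln(1+Kn/\tau)=\ln(1+144/\epsilon)$. If $g(x)>0$, then $n/2-x<1+\Lambda/\ln(1+\beta)\le 5\Lambda/(2\beta)\le\beta n/2$.

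Let $E$ be the set of wrong voters and $F$ the set of wrong dice. The voters see the dice only through their \emph{summary}
\[
\sigma(F)=\Big(|F|,\ \sum_{j\in F}j \bmod n\Big).
\]
When the summary is $(r,u)$, voter $i$ receives the integer weight
\begin{equation}\label{eq:voter}
V_i(r,u)=R\Big(\Big\lfloor g\big(\min\{|E\setminus\{i\}|,\ r+\tfrac n4\}\big)+\frac un\Big\rfloor,\ J_i(E),\ u\Big).
\end{equation}
Thus a voter is trained more when more of the other voters are wrong. The cap $r+n/4$ turns the voters off gradually as more of the dice become right. For fixed $E$, any integer $r\ge0$ and any seed $u$, define
\[
A(r,u)=\sum_{i\in E}V_i(r,u),\qquad B(r,u)=\sum_{i\notin E}V_i(r,u),\qquad X(r,u)=\max\{0,\ B(r,u)-A(r,u)\},
\]
and let $\bar X(r)$ be the average of $X(r,u)$ over $u$.

The voters can gain credit only when $X>0$. We will see that $X$ is small on average over the seed, but the seed is not random. We therefore charge the dice in proportion to $X$. Die $i$ computes the summary $(r_i,u_i)=\sigma(F\cup\{i\})$ that would arise if it were wrong, and receives the integer weight
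\begin{equation}\label{eq:die}
W_i=R\Big(\tfrac12\, g\big(r_i-1-\tfrac n4\big)+\tfrac3\gamma X(r_i,u_i),\ J_i(F),\ 0\Big).
\end{equation}
All the wrong dice compute the true seed, whereas the right dice compute distinct seeds. So the dice lose credit according to the actual value of $X$, and gain credit only according to its average. The first term in the rate makes it costly for a large majority of the dice to be wrong. Algorithm~\ref{alg:hat} gives the pseudocode.

\begin{algorithm}[t]
\caption{HatBoost}\label{alg:hat}
\begin{algorithmic}[1]
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Receive $x_t$ and collect the predictions of the $n$ voters and the $n$ dice.
\STATE If at least $3n/4$ dice agree on a label, predict it. Otherwise predict the majority label of the voters, breaking ties in favor of $+1$.
\STATE Receive $y_t$. Let $E$ be the set of wrong voters and $F$ the set of wrong dice.
\STATE Give $(x_t,y_t)$ to each voter $i$ with weight $V_i(\sigma(F))/K$, defined in \eqref{eq:voter}.
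\STATE Give $(x_t,y_t)$ to each die $i$ with weight $W_i/K$, defined in \eqref{eq:die}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

No learner's weight depends on its own prediction. The tickets can be computed by prefix sums, and the sums defining $A$ and $B$ telescope. Hence, once $g$ is tabulated, a round takes $O(N)$ arithmetic operations. The next lemma collects what we need about the voters. Part (b) also shows that the rate in \eqref{eq:die} is at most $Kn$, so HatBoost has range $K$.

\begin{lemma}\label{lem:voters}
Fix $E$ and let $m=|E|$. For every $r$ and $u$:
\begin{enumerate}
\itemsep1pt
\item[(a)] if $X(r,u)>0$, then $m<n/2$ and $r\ge n/5$;
\item[(b)] $X(r,u)\le\gamma Kn/6$;
\item[(c)] $\bar X(r+1)\le\frac{2\gamma}3\,(A(r,u)+2\tau)$;
\item[(d)] the sequence $X(r,0),\dots,X(r,n-1)$ changes value at most $10$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=a(r)=g(\min\{m-1,r+n/4\})$ and $b=g(\min\{m,r+n/4\})$. The wrong voters use the rate $d_-=\lfloor a+u/n\rfloor$, and the right voters use $d_+=\lfloor b+u/n\rfloor$. With $\eta=\beta(a+\tau)$, property \eqref{eq:g2} gives $0\le b-a\le\eta$.

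The rate $d_-$ takes values in $\{\lfloor a\rfloor,\lceil a\rceil\}$, each on an interval of seeds. By Lemmas~\ref{lem:tickets} and~\ref{lem:round}, $A(r,\cdot)$ therefore changes value at most $2+1+2=5$ times. The same holds for $B(r,\cdot)$, which proves (d).

If $m\ge n/2$, then $a=b$ by \eqref{eq:g1}, and every ticket held by a right voter is also held by a wrong one. Hence $B\le A$. If $b=0$, then $B=0$. So by \eqref{eq:g3}, $X(r,u)>0$ implies both $r+n/4\ge(1-\beta)n/2$ and
\begin{equation}\label{eq:window}
(1-\beta)n/2\le m<n/2 .
\end{equation}
This proves (a). For (b) and (c) we may assume \eqref{eq:window}, since otherwise $X$ vanishes identically.

Let $Q(d,u)\ge0$ be the sum of $R(d,J,u)$ over the $n-2m\le\beta n$ consecutive tickets that are held only by right voters. If the right voters used the rate $d_-$, their total would be $A(r,u)+Q(d_-,u)$. When $d_+>d_-$, Lemma~\ref{lem:round} shows that switching to $d_+$ adds less than $d_+-d_-+2$ to this total. All quantities are integers, so it adds at most $2(d_+-d_-)$. Thus in all cases
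\begin{equation}\label{eq:X}
X(r,u)\le Q(d_-,u)+2(d_+-d_-).
\end{equation}
Since $\lceil a\rceil\le a+\tau$, we have $Q(d_-,u)\le\eta+1$. Also $d_+-d_-\le\eta+1$. Therefore $X(r,u)\le3\beta(Kn+\tau)+3\le4\beta Kn$, which proves (b).

Now average \eqref{eq:X} over the seed. The first term is at most $Q(\lfloor a\rfloor,u)+Q(\lceil a\rceil,u)$, whose average is at most $2\eta$ by Lemma~\ref{lem:round}. By \eqref{eq:hermite}, the average of $d_+-d_-$ is $(\lfloor nb\rfloor-\lfloor na\rfloor)/n\le\eta+1/n\le\frac32\eta$. So $\bar X(r)\le5\beta(a(r)+\tau)$ for every $r$. Applying this to $r+1$ and using \eqref{eq:g2} gives
\[
\bar X(r+1)\le5\beta(1+\beta)(a+\tau)\le6\beta(a+\tau).
\]
Finally, $m\ge n/3$, so for every seed $A(r,u)\ge d_-/3-1\ge(a-4)/3$. Hence $a+\tau\le3(A(r,u)+2\tau)$, and (c) follows because $18\beta=2\gamma/3$.
\end{proof}

We turn to the dice. Let $A'=\sum_{i\in F}W_i$ and $B'=\sum_{i\notin F}W_i$.

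\begin{lemma}\label{lem:dice}
For all $E$ and $F$, with $(r,u)=\sigma(F)$,
\[
A'-B'\ \ge\ \frac{3}{5\gamma}X(r,u)-\frac3\gamma\bar X(r+1)+\frac{Kn}8\,\1\{r\ge\tfrac{3n}4\}-14\tau .
\]
\end{lemma}
\begin{proof}
Let $f_-=\frac12g(r-1-n/4)$ and $f_+=\frac12g(r-n/4)$. Every wrong die has $(r_i,u_i)=(r,u)$. By Lemmas~\ref{lem:tickets}, \ref{lem:round} and~\ref{lem:voters}(a),
\[
A'\ge\frac rn\Big(f_-+\frac3\gamma X(r,u)\Big)-1\ge\frac rnf_-+\frac3{5\gamma}X(r,u)-1 .
\]
A right die $i$ has $(r_i,u_i)=(r+1,\,(u+i)\bmod n)$. As $i$ runs from $1$ to $n$, the seed $(u+i)\bmod n$ takes every value once and wraps around at most once. By Lemma~\ref{lem:voters}(d), $X(r+1,(u+i)\bmod n)$ changes value at most $11$ times. The right dice therefore split into at most $12$ runs, each with consecutive tickets and a constant rate. Applying Lemma~\ref{lem:round} to each run, and using $X\ge0$,
\[
B'\le\frac1n\sum_{i\notin F}\Big(f_++\frac3\gamma X(r+1,u_i)\Big)+12\le\frac{n-r}nf_++\frac3\gamma\bar X(r+1)+12 .
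\]
It remains to bound $Y=\frac rnf_--\frac{n-r}nf_+$. If $f_+=0$, then $f_-=Y=0$. Otherwise \eqref{eq:g3} gives $r\ge2n/3$, and \eqref{eq:g2} gives $f_+\le(1+\beta)f_-+\tau$, so $Y\ge\frac{1-\beta}3f_--\tau$. In both cases $Y\ge f_-/4-\tau$. If $r\ge3n/4$, then $f_-=Kn/2$ by \eqref{eq:g1}. The lemma follows since $13+\tau\le14\tau$.
\end{proof}

Combining the two lemmas gives the mistake bound.

\begin{theorem}\label{thm:upper}
Let $\gamma\in(0,\half)$ and $\epsilon\in(0,1)$, and let $n$ satisfy \eqref{eq:params}. Whenever all $2n$ weak learners satisfy \eqref{eq:wl}, HatBoost makes at most
\[
\epsilon T+16S/\gamma
\]
mistakes. In particular, $N=O(\frac1{\gamma^2}\ln\frac2\epsilon+\frac1{K\epsilon})$ weak learners suffice for error rate $\epsilon$.
\end{theorem}
\begin{proof}
Fix a round. Let $(r,u)=\sigma(F)$, and write $A,B,X$ for their values at $(r,u)$. Consider the following weighted sum of the credit lost in this round:
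\[
\Delta=\frac K\gamma\sum_{\text{voters }i}w^i(e^i-q)+2K\sum_{\text{dice }i}w^i(e^i-q)
=\frac{pA-qB}\gamma+2(pA'-qB').
\]
We claim that
\begin{equation}\label{eq:key}
\Delta\ge\frac{Kn}8\,\1\{\hat y\ne y\}-18\tau .
\end{equation}
We have $pA-qB=2\gamma A-q(B-A)\ge2\gamma A-X/2$ and $2(pA'-qB')\ge A'-B'$. By Lemmas~\ref{lem:dice} and~\ref{lem:voters}(c),
\[
\Delta\ge2A-\frac X{2\gamma}+\frac{3X}{5\gamma}-2(A+2\tau)+\frac{Kn}8\1\{r\ge\tfrac{3n}4\}-14\tau
\ge\frac{Kn}8\1\{r\ge\tfrac{3n}4\}-18\tau .
\]
This proves \eqref{eq:key} unless the booster errs while $r<3n/4$. In that case it followed the voters, so $r>n/4$ and $|E|\ge n/2$. By \eqref{eq:g1} every voter then has weight $1$, and $pA-qB=K(|E|-qn)\ge\gamma Kn$. Moreover $X(\cdot,\cdot)$ vanishes identically by Lemma~\ref{lem:voters}(a), so Lemma~\ref{lem:dice} gives $A'-B'\ge-14\tau$. Hence $\Delta\ge Kn-14\tau$, and \eqref{eq:key} holds again.

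By \eqref{eq:wl}, the sum of $\Delta$ over all rounds is at most $KnS(\frac1\gamma+2)\le2KnS/\gamma$. Summing \eqref{eq:key} and dividing by $Kn/8$, the number of mistakes is at most $\frac{144\tau}{Kn}T+\frac{16S}\gamma=\epsilon T+\frac{16S}\gamma$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

We now show that both the cyclic dependence in HatBoost and its number of learners are necessary. As in \citet{BKL15}, the hard weak learners have built-in knowledge of the labels, which the booster can access only through their predictions.

\begin{theorem}\label{thm:lower}
Consider a deterministic booster of range $K$ with $N$ weak learners, and let
\[
\epsilon_0=\max\Big\{\frac q{q+pKN},\ \frac14(1-4\gamma^2)^N\Big\}.
\]
For every $T$ there are a target function, a sequence of $T$ examples, and $N$ weak learners with edge $\gamma$, excess loss $1$ and $\delta=0$, on which the booster makes at least $\epsilon_0T-O(\sqrt T)$ mistakes. If the booster is sequential, the same holds with $\epsilon_0=q/(q+pK)$. The hidden constant depends only on $N$, $K$ and $\gamma$.
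\end{theorem}

A booster with error rate $\epsilon$ must therefore have $\epsilon\ge\epsilon_0$. For $\gamma\le\frac14$ and $\epsilon\le\frac18$, the two terms in the maximum give $N\ge\frac7{24K\epsilon}$ and $N=\Omega(\frac1{\gamma^2}\ln\frac1\epsilon)$, as claimed in Theorem~\ref{thm:main}.

We first analyze one round. Given a rule and a number $\epsilon_0$, associate with each outcome $(h,y)$ the vector $v(h,y)\in[-1,1]^{N+1}$ with coordinates
\[
v_0=\1\{\hat y(h)\ne y\}-\epsilon_0,\qquad v_i=w^i(h,y)\big(q-\1\{h^i\ne y\}\big)\quad(1\le i\le N).
\]
We say that $\epsilon_0$ is \emph{forced} for the rule if for every $\lambda\in\R_{\ge0}^{N+1}$ some outcome satisfies $\lambda\cdot v(h,y)\ge0$.

\begin{lemma}\label{lem:oneround}
For every rule of range $K$, both $q/(q+pKN)$ and $\frac14(1-4\gamma^2)^N$ are forced. If the rule is sequential, then $q/(q+pK)$ is forced.
\end{lemma}
\begin{proof}
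Let $\epsilon_0=q/(q+pKN)$. If $\lambda_0=0$, let all learners be right. Otherwise scale $\lambda$ so that $\lambda_0=1$. Call learner $i$ \emph{heavy} if $\lambda_i\ge K\epsilon_0/q$, and \emph{light} otherwise. Let $Z$ be the set of outcomes in which all light learners are right.

Suppose that some outcome in $Z$ gives positive weight to a heavy learner, and choose such an outcome with the fewest wrong learners. Every heavy learner with positive weight is then right. Indeed, if it were wrong, correcting its prediction would leave its weight unchanged and contradict minimality. Hence $v_i\ge0$ for all $i\ge1$, and $\lambda_iv_i\ge\epsilon_0$ for some heavy $i$. Since $v_0\ge-\epsilon_0$, we get $\lambda\cdot v\ge0$.

Suppose instead that the heavy learners have weight zero throughout $Z$. Let $h$ be $+1$ on the light learners and $-1$ on the heavy ones, and let $y=-\hat y(h)$, so that $v_0=1-\epsilon_0$. If $y=+1$, the outcome is in $Z$ and all coordinates of $v$ are nonnegative. If $y=-1$, only light learners are wrong, so $\lambda\cdot v\ge1-\epsilon_0-pNK\epsilon_0/q=0$. This proves the first claim.

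For the other two claims it suffices to give a random outcome under which every coordinate of $v$ has nonnegative mean. First let $y$ be uniform, and let each learner err independently with probability $q$. The weight $w^i$ is independent of the error of learner $i$, so $v_i$ has mean zero. Let $P_\pm$ be the law of $h$ given $y=\pm1$. By Cauchy--Schwarz, the rule errs with probability at least
\[
\frac12\sum_h\min\{P_+(h),P_-(h)\}\ge\frac14\Big(\sum_h\sqrt{P_+(h)P_-(h)}\Big)^2=\frac14(1-4\gamma^2)^N .
\]

Finally, let the rule be sequential and let $\epsilon_0=q/(q+pK)<\half$. Choose $h^1,\dots,h^N$ in this order, setting $h^i=+1$ if $w^i(h,+1)>0$ and $h^i=-1$ otherwise. This is well defined because $w^i$ depends only on the earlier coordinates. Let $y=-1$ with probability $\epsilon_0$, and $y=+1$ otherwise. Since $h$ is fixed, the rule errs with probability at least $\epsilon_0$. If $h^i=-1$, then learner $i$ has weight zero whenever it is wrong, so $v_i\ge0$. If $h^i=+1$, the mean of $v_i$ is at least $(1-\epsilon_0)q/K-\epsilon_0p=0$.
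\end{proof}

To pass from one round to many we use the approachability strategy of \citet{Blackwell56}. On its own, that strategy may let credits fall to about $-\sqrt T$. We therefore let each learner build up a reserve before it is put at risk.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x_t=t$. We construct the outcomes $(h_t,y_t)$ one at a time, keeping all credits nonnegative. The booster is deterministic, so the earlier outcomes determine the rule of round $t$, and $\epsilon_0$ is forced for this rule by Lemma~\ref{lem:oneround}.

Let $D=\sqrt{(N+1)T}$ and $M_0=0$, and for $k=1,\dots,N$ let
\[
\theta_k=D+M_{k-1},\qquad M_k=M_{k-1}+k\,(K\theta_k/q+1).
\]
Then $M_N=O(\sqrt T)$. Every learner starts out \emph{poor}. Before each round we repeat the following step as long as it applies: if exactly $k$ learners are poor and one of them has credit at least $\theta_k$, declare that learner \emph{rich}, permanently. There are two kinds of rounds.

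A round is \emph{free} if some outcome gives positive weight to a poor learner. Among these outcomes we play one with the fewest wrong poor learners. As in Lemma~\ref{lem:oneround}, minimality implies that every poor learner with positive weight is right. So no poor learner loses credit, and at least one gains $q/K$ or more.

In all other rounds, which we call \emph{regular}, the poor learners have weight zero. Let $G$ be the sum of the vectors $v$ over the earlier regular rounds, and let $\lambda=(-G)_+$ be the coordinatewise positive part of $-G$. We play an outcome with $\lambda\cdot v\ge0$. Then
\[
\|(-G-v)_+\|^2\le\|\lambda-v\|^2\le\|(-G)_+\|^2+N+1 ,
\]
so every coordinate of $G$ stays at least $-D$.

The credit of a poor learner never decreases. While exactly $k$ learners are poor, their credits at the start of a round lie in $[0,\theta_k)$, so at most $k(K\theta_k/q+1)$ free rounds are played during that time. Hence at most $M_k$ free rounds are played with $k$ or fewer poor learners. Now consider a learner that is declared rich when $k$ learners are poor. At that moment its credit is at least $D+M_{k-1}$, and its coordinate of $G$ is zero. Afterwards its net loss is at most $D$ in regular rounds and at most $M_{k-1}$ in free rounds. So all credits remain nonnegative. Since $G_0\ge-D$, the booster makes at least $\epsilon_0(T-M_N)-D$ mistakes.

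It remains to realize these outcomes by weak learners. Let the target function be $c(t)=y_t$ on the domain $\{1,\dots,T\}$. On input $x$, learner $\WL^i$ predicts $h_x^i$ if its current credit is nonnegative, and $c(x)$ otherwise. On any weighted sequence labeled by $c$ its credit never falls below $-1$, so it satisfies \eqref{eq:wl} with $S=1$. When run by the booster on the examples $(t,y_t)$, these learners produce the outcomes constructed above.
\end{proof}

The following proposition, proved in Appendix~\ref{app:robust}, shows that two natural relaxations of the model do not help, as long as $N$ is chosen independently of $S$.

\begin{proposition}\label{prop:robust}
Let $\delta\in(0,1)$, $\ell=\lceil2\log_2N\rceil$ and $\kappa=\lceil\log_2\frac1\delta\rceil$. If $S\ge\ell+1$, the mistake bounds of Theorem~\ref{thm:lower} hold with probability at least $\half$ for $N$ independent copies of a single weak learner with edge $\gamma$ and excess loss $S$, on an adaptively chosen sequence. If $S\ge\ell+N\kappa+1$, this remains true when each $w^i$ is also allowed to depend on $h^i$.
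\end{proposition}

HatBoost lets every learner's weight depend on all the other learners. We leave open how sparse this dependence can be made while keeping $N$ optimal.

\appendix

\section{Proof of Proposition~\ref{prop:robust}}\label{app:robust}

\begin{proof}
Let $x_t$ be the list of all earlier outcomes $(h_s,y_s)$, $s<t$. Since the booster is deterministic, $x_t$ determines the rule of round $t$.

The first $\ell$ rounds have label $+1$, and each copy uses its predictions in these rounds to announce a private, uniformly random string of $\ell$ signs. With probability at least $1-\binom N22^{-\ell}\ge\half$ the strings are distinct, and each copy can then read its own index from any later $x_t$. From round $\ell+1$ on we run the construction in the proof of Theorem~\ref{thm:lower}, with ties broken in a fixed way and with the first $\ell$ rounds left out of its bookkeeping. Let $c(x)$ be the label that the construction prescribes after the list $x$. The copy with index $i$ predicts the prescribed $h^i$. On lists for which no label is prescribed we set $c(x)=+1$, and a copy that has no prescribed prediction outputs $c(x)$.

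Each copy also has a \emph{guard}, which overrides these instructions and predicts $c(x)$ whenever its actual credit is below $1-S$. This ensures \eqref{eq:wl} on every sequence labeled by $c$. In the run just described all actual credits stay at least $-\ell\ge1-S$, so no guard is triggered. This proves the first claim.

For the second claim we insert \emph{tests}. Call a learner \emph{released} once it has been tested $\kappa$ times. Suppose that in a round after the first $\ell$ there are an unreleased learner $i$ and an outcome $(h,y)$ such that flipping $h^i$ changes $w^i(h,y)$. Take the first such choice, and make the round a test of $i$: the label is $y$, the other learners predict according to $h$, and learner $i$ tosses a fair coin. There are at most $N\kappa$ tests, and they too are left out of the bookkeeping. In every other round we apply the construction to the rule obtained by setting the weights of the released learners to zero. In this modified rule no weight depends on the learner's own prediction. It has range $K$, and it is sequential if each original $w^i$ depends only on $y$ and $h^1,\dots,h^i$. So the construction applies and gives the same number of mistakes, up to an additive term independent of $T$.

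Whenever a copy tosses a coin in a test, it computes from $x$ the two distinct weights that the booster would give for the two possible predictions. It then checks whether the weight it receives is the one that corresponds to its coin. If its first $\kappa$ checks all succeed, it switches off its guard. When weights are chosen without knowledge of the current prediction, each check succeeds with conditional probability at most $\half$. The guard then stays on with probability at least $1-2^{-\kappa}\ge1-\delta$, so the copy is a valid weak learner. In the run against the booster all checks succeed, so released learners have no guard. Unreleased learners have actual credit at least $-\ell-N\kappa\ge1-S$, so their guards are never triggered. The run therefore proceeds as described.
\end{proof}

\end{document}
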